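\documentclass[12pt,amsmath,amssymb]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{tw}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[tw]{Corollary}

\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Equilibria for Players with Social and Material Preferences: \\
Short Proofs for Pure Coordination and Multi-person Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the imitation dynamics of P{\l}atkowski and Zakrzewski, in which players respond to the payoff of a strategy and to its popularity. We assume two strategies and finite sensitivities to reinforcement. For two populations playing a pure coordination game we give a short proof of their theorem on the existence, uniqueness and stability of the mixed equilibrium. The proof uses only the signs of the velocities, and the stability threshold is read off from a quadratic form. It also shows that the equilibrium attracts all interior states when the product of the sensitivities is less than one, which they had observed numerically. For symmetric $(n+1)$--person games with positive payoffs, their result that there are between $1$ and $2n+1$ mixed equilibria follows by inspecting one sum of powers.
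\end{abstract}

\maketitle

\parindent=0pt

\section{Introduction}

The replicator equations describe populations whose members copy successful behavior, cf. e.g. \cite{Weibull, HofSig}. People also copy behavior because it is common. In the model of P{\l}atkowski and Zakrzewski \cite{PZ}, cf. also \cite{Pla}, both motives enter a Cobb--Douglas attractiveness function. The equilibria depend on the two weights through one number $s$, the sensitivity to reinforcement.

We take as the main theorem of \cite{PZ} its existence, uniqueness and stability result, Theorem 4 (Theorem 1 there is quoted from \cite{Pla}). It concerns two populations with finite sensitivities $s_1, s_2$, playing a pure coordination game. If $s_1s_2\neq1$, the mixed equilibrium exists and is unique. It is locally asymptotically stable for $s_1s_2<1$ and unstable for $s_1s_2>1$. The proof in \cite{PZ}, the only one we know of, computes the Jacobian matrix, whose entries involve the payoffs, the equilibrium and four personality parameters. The sign of the determinant is then extracted with the help of the formulas for the equilibrium. Global attraction is reported there on the basis of simulations.

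We prove this theorem without differentiating the vector field. In logarithmic coordinates each velocity has the sign of a linear function, and the threshold $s_1s_2=1$ is the point at which the form
$$
\frac{w_1^2}{s_1}-2w_1w_2+\frac{w_2^2}{s_2}
$$
ceases to be positive definite. Global stability comes at no extra cost. The same sign rule also gives the two theorems of \cite{PZ} on multi-person games, Theorems 5 and 6. From the first of them a degenerate case, possible only with zero payoffs, has to be excluded.

The tools are classical. Lyapunov functions which do not depend on the positive speeds of the separate coordinates were used for symmetric networks in \cite{Coh}. The closest results in game theory, for perturbed best response dynamics in partnership games, are in \cite{HofHop}. The rule of signs for real exponents is due to Laguerre \cite{Lag}. For the counting of sign changes in multi-person replicator and replicator--mutator equations cf. for example \cite{Gok, Duo1, Duo2}. Our contribution is the choice of variables in which these tools apply directly to the model of \cite{PZ}.

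Section II recalls the model and derives the sign rule. Section III contains the proof of the main theorem, section IV treats multi-person games, and section V concludes. The two classical lemmas that we use are proved in the Appendix.

\section{Model}

An infinite population uses two strategies $A$, $B$, with frequencies $x$, $1-x$ and mean payoffs $\nu_A,\nu_B\ge0$. Their attractivenesses are
$$
u_A=x^{1-\alpha}\nu_A^{1-\beta}, \qquad u_B=(1-x)^{1-\alpha}\nu_B^{1-\beta},
$$
with the convention $\nu^0=1$, and the population evolves according to
\begin{equation}\label{dyn}
\dot x=(1-x)u_A-xu_B .
\end{equation}
We consider interior states $0<x<1$, and call an interior rest point a {\bf mixed equilibrium} (ME). We write
$$
s=\frac{1-\beta}{\alpha}, \qquad z=\frac{x}{1-x}.
$$
Throughout the paper $0<\alpha\le1$ and $0\le\beta\le1$. These are all the personality profiles of \cite{PZ} for which the sensitivity $s$ is defined and finite.

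Eq. (\ref{dyn}) can be written as
$$
\dot x=[x(1-x)]^{1-\alpha}\left\{[(1-x)\nu_A^s]^\alpha-[x\nu_B^s]^\alpha\right\}.
$$
Since $t\mapsto t^\alpha$ is strictly increasing, we obtain the sign rule
\begin{equation}\label{sign}
\sgn\dot x=\sgn\left(\nu_A^s-z\,\nu_B^s\right).
\end{equation}
An equivalent identity is used for a single population in \cite{PZ}, section V. Below we need only (\ref{sign}) and the smoothness of the dynamics in the interior.

\section{2-Person Asymmetric Games}

\subsection{General setting}

There are now two populations $i=1,2$, and $j$ always denotes the population other than $i$. Population $i$ has its own parameters $\alpha_i,\beta_i,s_i$ and variables $x_i,z_i$. It obeys (\ref{dyn}), with mean payoffs earned against population $j$. Global stability refers to all initial states in $(0,1)^2$.

We recall Lyapunov's direct method in the following form.

\begin{lem}\label{lyap}
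Let $0$ be a rest point of a smooth system $\dot w=f(w)$ on $\mathbb{R}^2$. Let $V$ be continuous, with $V(0)=0$, and strictly decreasing along every solution other than $w\equiv0$.

(a) If $V(w)>0$ for $w\ne0$, and $V(w)\to\infty$ as $|w|\to\infty$, then $0$ is globally asymptotically stable.

(b) Every solution with $V(w(0))<0$ is unbounded in forward time.
\end{lem}
Proof: cf. Appendix A.

\subsection{Pure coordination games}

The payoff matrix is
\begin{equation}\label{coord}
\left[\begin{array}{cc} (a_1,a_2) & (0,0) \\ (0,0) & (d_1,d_2)\end{array}\right], \qquad a_i,d_i>0,
\end{equation}
so that $\nu_{Ai}=a_ix_j$ and $\nu_{Bi}=d_i(1-x_j)$.

\begin{tw}\label{main} $ \ $

For the game (\ref{coord}) and all sensitivities $0\le s_1,s_2<\infty$:

\vskip 0.1cm
I. If $s_1s_2\ne1$, there is exactly one ME, namely
\begin{equation}\label{eq}
\bar z_1=\left(\frac{a_1a_2^{s_2}}{d_1d_2^{s_2}}\right)^{\frac{s_1}{1-s_1s_2}}, \qquad
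\bar z_2=\left(\frac{a_1^{s_1}a_2}{d_1^{s_1}d_2}\right)^{\frac{s_2}{1-s_1s_2}}.
\end{equation}

II. This ME is globally asymptotically stable if $s_1s_2<1$, and unstable if $s_1s_2>1$.

\vskip 0.1cm
III. If $s_1s_2=1$, then ME exist iff $(a_1/d_1)^{s_1}(a_2/d_2)=1$. In that case they form the family $\bar z_1=c$, $\bar z_2=(c\,a_2/d_2)^{s_2}$, $c>0$.
\end{tw}

\begin{proof}
Put $y_i=\ln z_i$ and $k_i=\ln(a_i/d_i)$. Then $\ln(\nu_{Ai}/\nu_{Bi})=k_i+y_j$, so by (\ref{sign}) the velocity $\dot y_i$ has the sign of $s_i(k_i+y_j)-y_i$. The ME are therefore the solutions of the linear system
$$
y_1=s_1(k_1+y_2), \qquad y_2=s_2(k_2+y_1).
$$
For $s_1s_2\ne1$ its only solution is $\bar y_i=s_i(k_i+s_jk_j)/(1-s_1s_2)$. For $s_1s_2=1$ it is equivalent to the second equation together with $s_1k_1+k_2=0$. This proves I and III.

\vskip 0.1cm
Let $s_1s_2\ne1$ and $w=y-\bar y$, so that
\begin{equation}\label{signw}
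\sgn\dot w_i=\sgn(s_iw_j-w_i).
\end{equation}
For $s_1,s_2>0$ take $V=w_1^2/s_1-2w_1w_2+w_2^2/s_2$. Since $0$ is the only rest point, (\ref{signw}) gives
$$
\dot V=-\frac{2}{s_1}(s_1w_2-w_1)\,\dot w_1-\frac{2}{s_2}(s_2w_1-w_2)\,\dot w_2<0 \qquad \mbox{for } w\ne0 .
$$
The form $V$ has determinant $1/(s_1s_2)-1$. If $s_1s_2<1$ it is positive definite, and Lemma \ref{lyap}(a) gives global asymptotic stability. If $s_1s_2>1$ it takes negative values arbitrarily near $0$, and Lemma \ref{lyap}(b) gives instability.

\vskip 0.1cm
There remains the case in which a population ignores payoffs, say $s_1=0$. Take $V=\max\{(1+s_2)|w_1|,\,|w_2|\}$. By (\ref{signw}), $|w_1|$ strictly decreases when $w_1\ne0$, and $|w_2|$ strictly decreases when $|w_2|>s_2|w_1|$. Thus at $w\neq0$ each term which attains the maximum strictly decreases, and Lemma \ref{lyap}(a) applies.
\end{proof}

Statement II strengthens the local stability proved in \cite{PZ}. Statement III corrects a misprint: the formulas given there for $s_1s_2=1$ divide by the payoffs $b_1,b_2$, which are zero in this game.

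The theorem also covers the anti--coordination games of \cite{PZ}, Appendix D, which have zero payoffs on the diagonal and positive payoffs off it. Exchanging the names of the strategies of the second population brings such a game to the form (\ref{coord}), with $z_2$ replaced by $1/z_2$.

\section{Multi-person Games}

\subsection{General results}

A single population plays a symmetric $(n+1)$--person game, $n\ge1$. Let $a_k,b_k\ge0$ be the payoffs of $A$ and $B$ when $k$ of the other $n$ players use $A$. Then
$$
\nu_A=(1-x)^n\sum_{k=0}^n\binom{n}{k}a_kz^k, \qquad \nu_B=(1-x)^n\sum_{k=0}^n\binom{n}{k}b_kz^k .
$$
For $s>0$ we raise both terms in (\ref{sign}) to the power $1/s$, and obtain
\begin{equation}\label{F}
\sgn\dot x=\sgn F(z), \qquad F(z):=\sum_{k=0}^n\binom{n}{k}\left(a_kz^k-b_kz^{k+1/s}\right).
\end{equation}
The zeros of such sums are counted by the rule of signs of Descartes and Laguerre.

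\begin{lem}\label{desc}
Let $m\ge1$, let $\lambda_1<\dots<\lambda_m$ be real, and let $c_1,\dots,c_m$ be real and nonzero. The number of positive zeros of $\sum_l c_lz^{\lambda_l}$ is at most the number of sign changes in $c_1,\dots,c_m$. In particular it is at most $m-1$.
\end{lem}
Proof: cf. Appendix B.

\begin{tw}\label{multi} $ \ $

For nonnegative payoffs and $0\le s<\infty$:

\vskip 0.1cm
I. Either every $x\in(0,1)$ is a ME, or there are at most $2n+1$ ME.

\vskip 0.1cm
II. If $a_0,b_n>0$, in particular if all payoffs are positive, then there is at least one ME and there are at most $2n+1$.
\end{tw}

\begin{proof}
For $s=0$, (\ref{sign}) shows that $x=\frac12$ is the only ME. Let $s>0$. The sum $F$ has at most $2n+2$ terms, so either $F\equiv0$ or, by Lemma \ref{desc}, it has at most $2n+1$ positive zeros. If $a_0,b_n>0$, its lowest term is $a_0$ and its highest term is $-b_nz^{n+1/s}$. Then $F$ is positive for small $z$ and negative for large $z$, so it has a zero and does not vanish identically.
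\end{proof}

In \cite{PZ} the upper bound comes from a short computation with a logarithmic derivative and Rolle's theorem, and the existence from two separate lemmas on the stability of pure states. Here formula (\ref{F}) gives both.

\vskip 0.1cm
{\bf Example}

The first alternative in I is missing from \cite{PZ}, Theorem 5, but it does occur. For $n=s=1$, $a_0=b_1=0$ and $a_1=b_0=1$ we have $F(z)=z-z$, so every interior state is at rest.

\subsection{Small and large sensitivities}

The order of the exponents in (\ref{F}) gives two further facts.

\begin{cor} $ \ $

I. If all payoffs are positive and $0<s\le1/n$, the ME is unique and globally asymptotically stable in $(0,1)$.

\vskip 0.1cm
II. If $1<s<\infty$, every set of $2n+1$ points of $(0,1)$ is the set of ME of some $(n+1)$--person game with positive payoffs.
\end{cor}

\begin{proof}
I. No exponent $k$ exceeds the smallest of the exponents $k+1/s$. After collecting equal powers, the coefficients of $F$ therefore change sign exactly once. By Lemma \ref{desc} and the previous proof, $F$ has one positive zero, is positive before it and negative after it.

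II. We use the classical interpolation argument for the sharpness of the rule of signs. The conditions $F(z)=0$ at the prescribed points are $2n+1$ homogeneous linear equations in the $2n+2$ real unknowns $a_k,b_k$, so they have a nonzero solution. The exponents interlace:
$$
0<\tfrac1s<1<1+\tfrac1s<\dots<n<n+\tfrac1s .
$$
By Lemma \ref{desc} the sequence $a_0,-b_0,\dots,a_n,-b_n$ must have $2n+1$ sign changes. Hence all $a_k,b_k$ are nonzero and of one sign, which we may take to be positive. By Theorem \ref{multi} there are no other ME.
\end{proof}

\section{Conclusions}

For the games considered here, with finite sensitivities, it is enough to know in which direction each frequency moves. In pure coordination games these directions are given by linear functions of the logarithms of the odds, which settles existence, uniqueness and stability together. In multi-person games with $s>0$ the direction is given by a sum of at most $2n+2$ powers.

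Both arguments rely on each population having two strategies. With three or more, the sign rule controls only the ratios of frequencies. It would be interesting to know for which such games this still determines the global behavior.

\section{Appendix}

\subsection{Lyapunov's direct method}

\begin{proof}[Proof of Lemma \ref{lyap}]
A solution bounded in forward time exists for all $t\ge0$, and $V$ converges along it. Its $\omega$--limit set is nonempty and invariant, and $V$ is constant there, so this set is $\{0\}$. Thus every such solution tends to $0$.

(a) The sets $\{V\le c\}$, $c>0$, are compact and forward invariant. They form a base of neighborhoods of $0$, which gives stability. They cover $\mathbb{R}^2$, so all solutions are bounded in forward time and tend to $0$.

(b) Here $V(w(t))\le V(w(0))<0$ for $t\ge0$. The solution cannot tend to $0$, so it is unbounded.
\end{proof}

\subsection{The rule of signs}

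\begin{proof}[Proof of Lemma \ref{desc}]
Following \cite{Lag}, we use induction on the number $v$ of sign changes. Let $G(z)=\sum_l c_lz^{\lambda_l}$. For $v=0$ there are no positive zeros. For $v>0$ choose $\mu$ strictly between two consecutive exponents whose coefficients have opposite signs. The derivative of $z^{-\mu}G(z)$ is a sum of the same type, and its coefficients $(\lambda_l-\mu)c_l$ have $v-1$ sign changes. It has at most $v-1$ positive zeros, so by Rolle's theorem $G$ has at most $v$.
\end{proof}

\end{document}
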